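\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\p}{\mathbf P}
\newcommand{\Law}{\mathcal L}
\newcommand{\N}{\mathcal N}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bet}{\boldsymbol\eta}

\title{Characterizations of General Distributions by Linear Forms with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We find all distributions that can be characterized, up to scale, by the identical distribution or by the independence of two linear forms with random coefficients, which may be dependent and unbounded. A distribution is characterized by identically distributed forms in $n\ge2$ variables if and only if the ratios of $2n$ observations determine it up to scale. Two variables suffice whenever some moment of positive order is finite. We also prove a Darmois--Skitovich theorem for dependent coefficients. Assuming that every summand enters both forms with positive probability, we describe exactly which distributions a summand can have, for arbitrary, for bounded, and for finitely valued coefficients.
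\end{abstract}

\section{Characterization by identically distributed forms}\label{sec1}

Klebanov \cite{K2} showed that the relation $\varepsilon X_1\eqd\frac12(X_1+X_2)$, with a fair Bernoulli coefficient $\varepsilon$, singles out the two-point distribution among symmetric ones. He gave similar theorems for the uniform and logistic distributions \cite{K2}, the hyperbolic secant distribution \cite{K1} and, with Vol'kovich, the exponential distribution \cite{KV}. Feldman \cite{F} obtained analogues on groups. The subject goes back to the work of Zinger and Linnik \cite{ZL} on the normal law; see also \cite{ZKM}. According to \cite{KV}, Zinger expected that independence of such forms would characterize other classes of distributions as well.

Here we determine all distributions that can be characterized by identical distribution (this section) or by independence (Section~\ref{sec2}). In Section~\ref{sec3} we describe the possible summands of independent forms. In Section~\ref{sec4} we deduce a general uniqueness theorem for finitely valued coefficients.

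Throughout the paper
\[
L_1=a_1X_1+\dots+a_nX_n,\qquad L_2=b_1X_1+\dots+b_nX_n,
\]
where $X_1,\dots,X_n$ are independent and the random vector $(a,b)\in\R^{2n}$ is independent of them. The components of $(a,b)$ may depend on each other. Except in Section~\ref{sec3}, the $X_j$ are copies of one random variable $X$. We write $\Law$ for ``the distribution of''.

Let $Y$ be a random variable with $\p[Y\ne0]>0$. A property of the forms \emph{characterizes} $Y$ if it holds exactly when $X\eqd cY$ for some $c\in\R$. No symmetry or moment assumption is made on $X$. The factor $c$, including $c=0$, is clearly unavoidable.

Denote by $R_k(X)$ the distribution of the point $X_1:\dots:X_k$ of projective space, with one extra point added for the zero vector. We say that $R_k$ \emph{determines} $Y$ if $R_k(X)=R_k(Y)$ implies $X\eqd cY$ for some $c$. In that case $R_{k+1}$ determines $Y$ too.

\begin{thm}\label{th1}
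Let $n\ge2$. There are forms in $n$ variables for which the relation $L_1\eqd L_2$ characterizes $Y$ if and only if $R_{2n}$ determines $Y$.
\end{thm}

One variable never suffices, since $a_1X\eqd b_1X$ remains true when $X$ is multiplied by any independent random variable.

We use the multiplicative group $G=\R\setminus\{0\}$ with Haar measure $dt/|t|$. Its characters are
\[
\chi_\xi(t)=|t|^{i\tau}(\operatorname{sgn}t)^{\omega},\qquad \xi=(\tau,\omega)\in\Gamma=\R\times\mathbb Z_2 .
\]
Put $\chi_\xi(0)=0$ and $m_X(\xi)=\E\chi_\xi(X)$. The function $m_X$ determines $\Law(X)$, and $m_X(0)=\p[X\ne0]$. For $\bxi\in\Gamma^n$ write $\Sigma\bxi=\sum\xi_j$ and $M_X(\bxi)=\prod m_X(\xi_j)$. Let $U=\{\xi:m_Y(\xi)\ne0\}$. A bounded Borel function $h$ on $\R^n$ is \emph{homogeneous} of degree $\zeta\in\Gamma$ if $h(cx)=\chi_\zeta(c)h(x)$ for all $c\in\R$.

\begin{lem}\label{lem1}
{\rm(i)} For $k\ge2$, we have $R_k(X)=R_k(Y)$ if and only if $|m_X|=|m_Y|$ and the function $r=m_X/m_Y$ satisfies
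\begin{equation}\label{eqr}
r(\xi_1)\cdots r(\xi_k)=1\quad\text{for all }\bxi\in U^k\text{ with }\Sigma\bxi=0 .
\end{equation}
{\rm(ii)} Let $R_{2n}(X)=R_{2n}(Y)$ and let $h$ be homogeneous on $\R^n$. If $\E h(Y_1,\dots,Y_n)=0$, then $\E h(X_1,\dots,X_n)=0$.
\end{lem}

\begin{proof}
Suppose first that $m_X(0)=m_Y(0)$ and that $M_X(\bxi)=\lambda M_Y(\bxi)$ whenever $\Sigma\bxi=\zeta$. We claim that
\begin{equation}\label{eqh}
\E h(X_1,\dots,X_n)=\lambda\,\E h(Y_1,\dots,Y_n)
\end{equation}
for every $h$ of degree $\zeta$. Split $\R^n\setminus\{0\}$ according to the set of non-zero coordinates, say $\{1,\dots,l\}$. On this part $h(x)=\chi_\zeta(x_1)h(x/x_1)$. The complex measure
\[
B\mapsto \E\bigl[\chi_\zeta(X_1);\ X_1\ne0,\ (X_2/X_1,\dots,X_l/X_1)\in B\bigr],\qquad B\subset G^{l-1},
\]
has Fourier transform $m_X(\zeta-\xi_2-\dots-\xi_l)m_X(\xi_2)\cdots m_X(\xi_l)$. By the hypothesis with $\xi_{l+1}=\dots=\xi_n=0$, this measure is $\lambda$ times the corresponding measure for $Y$. Since $\p[X=0]=\p[Y=0]$, the claim follows.

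(i) If $\Sigma\bxi=0$, then $\prod\chi_{\xi_j}(x_j)$ depends only on $x_1:\dots:x_k$. So $R_k(X)=R_k(Y)$ gives $M_X(\bxi)=M_Y(\bxi)$. The choices $\bxi=0$ and $\bxi=(\xi,-\xi,0,\dots,0)$ give $|m_X|=|m_Y|$, and (\ref{eqr}) follows. The converse is (\ref{eqh}) with $\zeta=0$, $\lambda=1$.

(ii) We have $r(-\xi)=1/r(\xi)$. Hence (\ref{eqr}) with $k=2n$ says that $r(\xi_1)\cdots r(\xi_n)$ depends on $\bxi\in U^n$ only through $\Sigma\bxi$. Outside $U^n$ both $M_X$ and $M_Y$ vanish. So (\ref{eqh}) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
The relation $L_1\eqd L_2$ means that $\E h(X_1,\dots,X_n)=0$ for all the homogeneous functions
\[
h(x)=\E\chi_\zeta(a\cdot x)-\E\chi_\zeta(b\cdot x),\qquad\zeta\in\Gamma .
\]
By Lemma~\ref{lem1}(ii), it passes from $Y$ to every $X$ with $R_{2n}(X)=R_{2n}(Y)$. This proves necessity.

Now let $R_{2n}$ determine $Y$. We shall write down countably many relations that together characterize $Y$, and merge them into one without adding variables.

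\smallskip\noindent\emph{Step 1. Reduction.}
Let $\mathcal B$ be the space of real functions on $\R^n$ that vanish at the origin and are Fourier transforms of finite complex measures. It is a Banach space under the total variation norm, and dilations are isometries. For $H\in\mathcal B$ and real $w\in L^1(G)$ put
\[
H_X(t)=\E H(tX_1,\dots,tX_n)\quad(t\in G),\qquad (w*H)(x)=\int_G w(u)H(x/u)\frac{du}{|u|}.
\]
Then $H_X$ is continuous, $w*H\in\mathcal B$, and $(w*H)_X=w*H_X$, with convolution on $G$.

It suffices to find $H\in\mathcal B$ such that $H_X\equiv0$ exactly when $X\eqd cY$ for some $c$. Indeed, let $H^+$ and $H^-$ be the even and odd parts of $H$. Then $H^++iH^-$ is the Fourier transform of a non-zero real measure of total mass zero. This measure is a multiple of $\Law(a)-\Law(b)$ for some random vectors $a,b$. The difference of the characteristic functions of $L_1$ and $L_2$ is then a non-zero multiple of $H_X^++iH_X^-$, which vanishes identically exactly when $H_X$ does.

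\smallskip\noindent\emph{Step 2. An estimate.}
For a continuous function $F$ on $G$ let
\[
\N(F)=\sum_{l\in\mathbb Z}\ \sup_{e^l\le|t|<e^{l+1}}|F(t)|^{1/2}.
\]
The inequality $(\sum c_l)^{1/2}\le\sum c_l^{1/2}$ shows that $\N$ is subadditive and that
\[
\|F\|_{L^1(G)}\le2\N(F)^2,\qquad \N(F_1*F_2)\le3\N(F_1)\N(F_2).
\]
Let $\mathcal D\subset\mathcal B$ consist of the smooth real functions with compact support in $G^n$. If $\varphi\in\mathcal D$ is supported in the set $\{e^{-d}\le|x_j|\le e^d\text{ for all }j\}$, then, because $n\ge2$,
\[
|\varphi_X(t)|\le\|\varphi\|_\infty\,\p[e^{-d}\le|tX|\le e^d]^2 .
\]
Therefore
\begin{equation}\label{eqN}
\N(\varphi_X)\le(2d+2)\|\varphi\|_\infty^{1/2}\quad\text{for every }X .
\end{equation}

\smallskip\noindent\emph{Step 3. Construction of $H$.}
Write $\widehat F(\zeta)=\int_GF\,\overline{\chi_\zeta}\,dt/|t|$. Fix a smooth $\beta\ge0$ with compact support in $G$ and $\widehat\beta(0)=1$. The functions $\alpha(x)=\beta(x_1)$ and $\gamma(x)=\beta(x_1)\beta(x_2)$ belong to $\mathcal B$. Both $\alpha_X$ and $\gamma_X=\alpha_X^2$ are integrable, and $\widehat{\alpha_Y}(0),\widehat{\gamma_Y}(0)>0$. Choose $\delta>0$ so small that $m_Y\widehat{\alpha_Y}\widehat{\gamma_Y}$ has no zeros on
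\[
J=\{(\tau,0):2\delta\le|\tau|\le3\delta\}.
\]
The sum of two points of $J$ is never in $J$.

Choose real functions $v,w$ on $G$ such that $\widehat w$ vanishes exactly on $J$, while $\widehat v\not\equiv0$ vanishes outside $J$. We take $\widehat v,\widehat w$ to be real even Schwartz functions of $\tau$, so that $\N(v),\N(w)<\infty$.

Let $(\varphi^k,\psi^k)$, $k\ge1$, be pairs from $\mathcal D$ such that every pair of real continuous functions with compact support in $G^n$ is a uniform limit of some of them, with supports in a common compact subset of $G^n$. Define
\[
H^0=v*(\gamma_Y*\alpha-\alpha_Y*\gamma),\qquad
H^k=c_k\,w*(\psi^k_Y*\varphi^k-\varphi^k_Y*\psi^k).
\]
By (\ref{eqN}), we can choose $c_k>0$ so that $\|H^k\|_{\mathcal B}\le1$ and $\N(H^k_X)\le2^{-k}$ for all $X$ and $k\ge1$. For $j\ge1$ define $k(j)$ by requiring that $j/2^{k(j)-1}$ be an odd integer. Put
\[
H(x)=H^0(x)+\sum_{j=1}^\infty j^{-2}H^{k(j)}\bigl(e^{-2^j}x\bigr).
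\]
Then $H\in\mathcal B$. Since convolution is commutative, $H^k_Y=0$ for all $k\ge0$. Hence $H_X\equiv0$ for $X\eqd cY$.

\smallskip\noindent\emph{Step 4. Separation of the relations.}
Suppose that $H_X\equiv0$ and $\p[X\ne0]>0$. The transform of $H^0_X$ vanishes outside $J$, and that of $H_X-H_X^0$ vanishes on $J$. So $H^0_X\equiv0$ and
\[
\sum_{l=1}^\infty l^{-2}H_X^{k(l)}\bigl(e^{-2^l}t\bigr)=0,\qquad t\in G.
\]
Fix $s\in G$ and substitute $t=e^{2^j}s$. This gives
\[
j^{-1}\bigl|H_X^{k(j)}(s)\bigr|^{1/2}\le\sum_{l\ne j}\bigl|H_X^{k(l)}\bigl(e^{2^j-2^l}s\bigr)\bigr|^{1/2}.
\]
The integers $2^j-2^l$, $j\ne l$, are all different. Summing over $j$, we obtain
\[
\sum_{j\ge1}j^{-1}\bigl|H_X^{k(j)}(s)\bigr|^{1/2}\le\sum_{k\ge1}\N(H^k_X)\le1 .
\]
But $\sum_{j:\,k(j)=k}j^{-1}=\infty$ for each $k$. Hence $H^k_X\equiv0$ for every $k$.

\smallskip\noindent\emph{Step 5. Identification of $X$.}
Let $\zeta\notin J$. By Step 4, approximation and bilinearity,
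\[
\widehat{\varphi_X}(\zeta)\widehat{\psi_Y}(\zeta)=\widehat{\varphi_Y}(\zeta)\widehat{\psi_X}(\zeta)
\]
for all complex continuous $\varphi,\psi$ with compact support in $G^n$. For $\Sigma\bxi=\zeta$ take
\[
\varphi(x)=\beta(x_1)\,\theta(x_2/x_1,\dots,x_n/x_1)\prod_j\chi_{\xi_j}(x_j),
\]
where $\theta$ is continuous, has compact support in $G^{n-1}$, and increases to $1$. Then $\widehat{\varphi_X}(\zeta)\to M_X(\bxi)$, and likewise for $Y$. Choosing $\psi$ in the same way, we get
\begin{equation}\label{eqM}
M_X(\bxi)M_Y(\bet)=M_Y(\bxi)M_X(\bet)\quad\text{if }\Sigma\bxi=\Sigma\bet\notin J .
\end{equation}

Put $\kappa=m_X(0)/m_Y(0)>0$. With $\bet=0$ and $\bxi=(\xi,-\xi,0,\dots,0)$ we find $|m_X|=\kappa|m_Y|$. Let $X'$ have distribution $\kappa^{-1}\Law(X)$ on $G$, with the remaining mass at $0$, and let $r=m_{X'}/m_Y$ on $U$. By (\ref{eqM}), the equality in (\ref{eqr}) holds for every $2n$-tuple from $U$ with zero sum in which some $n$ entries have their sum outside $J$.

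Let $\bxi\in U^n$ and $\Sigma\bxi=\zeta\in J$. The $2n$-tuple $(\xi_1,\dots,\xi_n,-\zeta,0,\dots,0)$ contains the $n$-tuples $(\xi_n,0,\dots,0)$ and $(\xi_1,\dots,\xi_{n-1},0)$. Their sums add up to $\zeta$, so they are not both in $J$. Hence $r(\xi_1)\cdots r(\xi_n)=r(\zeta)$. Thus this product depends only on $\Sigma\bxi$ in all cases, and (\ref{eqr}) holds with $k=2n$.

By Lemma~\ref{lem1}(i) and the hypothesis, $X'\eqd cY$ with $c\ne0$. Consequently $\alpha_X(t)=\kappa\alpha_Y(ct)$, $\gamma_X(t)=\kappa^2\gamma_Y(ct)$, and
\[
0=H^0_X(t)=(\kappa-\kappa^2)(v*\alpha_Y*\gamma_Y)(ct).
\]
The convolution is not identically zero, by the choice of $J$. So $\kappa=1$ and $X\eqd cY$.
\end{proof}

Recovering a type of distribution from a maximal invariant such as $R_k$ is a classical problem \cite{ZK}, also studied as reconstruction from higher correlations \cite{JK}. The usual arguments and band-limited examples of that theory now give the following.

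\begin{thm}\label{th2}
{\rm(a)} If $\E|Y|^p<\infty$ for some $p>0$, then $R_3$ determines $Y$, and $Y$ is characterized by a relation
\[
a_1X_1+a_2X_2\eqd b_1X_1+b_2X_2 .
\]
{\rm(b)} For each $n\ge3$ there is a symmetric distribution that is characterized by identically distributed forms in $n$ variables, but not in fewer.

\noindent{\rm(c)} There is a symmetric distribution that is not characterized by identically distributed forms in any number of variables.
\end{thm}

\begin{proof}
Let $R_k(X)=R_k(Y)$ with $k\ge3$. Then $r(\xi+\eta)=r(\xi)r(\eta)$ whenever $\xi,\eta,\xi+\eta\in U$. By continuity, $r(\tau,0)=e^{i\lambda\tau}$ near $0$. After rescaling $X$, we may assume that $r=1$ on a neighbourhood $V\subset U$ of $0$. Then
\begin{equation}\label{eqloc}
r(\xi)=r(\eta)\quad\text{if }\xi,\eta\in U,\ \xi-\eta\in V .
\end{equation}

(a) Each of $m_Y(\cdot,0)$, $m_Y(\cdot,1)$ is the continuous boundary value of a function analytic in a strip. So it vanishes either identically or on no interval. Thus $U$ is a dense subset of $\R\times\{0\}$ or of $\Gamma$. By (\ref{eqloc}), $r=1$ on the part of $U$ with $\omega=0$, and $r$ is constant on the part with $\omega=1$. This constant is $\pm1$, because $r(\xi)r(-\xi)=1$. Hence $X\eqd\pm Y$. Now apply Theorem~\ref{th1}.

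(b) Let $q$ be the density with characteristic function $(1-|\tau|/\delta)_+$, where $\delta=1/(2n-1)$. Let $Y_\theta$ be symmetric and let $\log|Y_\theta|$ have density $q(x)(1+\cos(x+\theta))$. For $Y=Y_0$, the set $U$ consists of three open intervals of radius $\delta$ in $\R\times\{0\}$, centred at $0,\pm1$. For $X=Y_\theta$, the function $r$ equals $1,e^{\pm i\theta}$ on them.

If $2n-2$ points of $U$ have zero sum, so do the centres of their intervals. Hence $R_{2n-2}(Y_\pi)=R_{2n-2}(Y_0)$. But $Y_\pi$ is not distributed as a multiple of $Y_0$, since $r=1$ near $0$ and $r\not\equiv1$. On the other hand, let $R_{2n}(X)=R_{2n}(Y_0)$. By (\ref{eqloc}), $r$ is constant on each interval. The tuple $(1-\frac1{2n},-\frac1{2n},\dots,-\frac1{2n})$ in (\ref{eqr}) gives $r\equiv1$. So $R_{2n}$ determines $Y_0$ and $R_{2n-2}$ does not.

(c) Take $\delta=1/3$ and the density $q(x)\bigl(1+\sum_{j\ge1}2^{-j}\cos(j!\,x+\theta_j)\bigr)$. Suppose that $k$ points of $U$ have zero sum. The centres of their intervals add up to $\sum_jn_jj!$, where $n_j$ is the number of centres $j!$ minus the number of centres $-j!$. We have $\sum|n_j|\le k$ and $|\sum n_jj!|<k/3$. Considering the largest $j$ with $n_j\ne0$, we see that $n_j=0$ for $j\ge2k$. Thus adding $\pi$ to $\theta_{2k}$ leaves $R_k$ unchanged, and as in (b) it does not amount to a change of scale. No $R_k$ determines $Y$.
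\end{proof}

\section{Characterization by independent forms}\label{sec2}

\begin{thm}\label{th3}
There are forms whose independence characterizes $Y$ if and only if $R_k$ determines $Y$ for some $k$.
\end{thm}

\begin{proof}
The signed measure $\Delta=\Law(L_1,L_2)-\Law(L_1)\otimes\Law(L_2)$ has zero marginals, so it vanishes as soon as it vanishes on $G^2$. Independence therefore means that $\E h(X_1,\dots,X_{2n})=0$ for all the functions
\[
h(x,x')=\E[\chi_\xi(a\cdot x)\chi_\eta(b\cdot x)]-\E\chi_\xi(a\cdot x)\,\E\chi_\eta(b\cdot x').
\]
They are homogeneous on $\R^{2n}$, of degree $\xi+\eta$. By Lemma~\ref{lem1}(ii), if independence characterizes $Y$, then $R_{4n}$ determines $Y$.

Conversely, by Theorem~\ref{th1} there are forms $S_0,S_1$ in $X_1,\dots,X_n$ such that $S_0\eqd S_1$ characterizes $Y$. Let $\varepsilon$ be an independent fair Bernoulli variable, and put $L_1=S_\varepsilon$, $L_2=\varepsilon X_{n+1}$. Then
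\[
\Delta=\tfrac14\bigl(\Law(S_1)-\Law(S_0)\bigr)\otimes\bigl(\Law(X)-\delta_0\bigr),
\]
which vanishes exactly when $X\eqd cY$.
\end{proof}

Call the summand $X_j$ \emph{common} if $\p[a_jb_j\ne0]>0$. The forms just constructed have no common summand, unlike the independent forms in \cite{K1,K2,KV}. We now give explicit forms with common summands. If the $X_j$ are identically distributed and one is common, we can make all of them common: permute the pairs $(a_j,b_j)$ by an independent uniform permutation. This does not change $\Law(L_1,L_2)$.

Put $p_X(l)=\p[e^l\le|X|<e^{l+1}]$.

\begin{thm}\label{th4}
Suppose that
\begin{equation}\label{eqent}
\sum_{l\in\mathbb Z}p_Y(l)^{1/2}<\infty .
\end{equation}
Then there are forms in two variables, both common, that are independent if and only if $X=0$ a.s.\ or $R_3(X)=R_3(Y)$. If also $\E|Y|^p<\infty$ for some $p>0$, their independence characterizes $Y$. If $Y$ is bounded, or finitely valued, the coefficients can be chosen with the same property.
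\end{thm}

\begin{proof}
All auxiliary variables and vectors below are independent. Let $A,B$ be uniform on $(0,1)$, so that $m_A(\tau,\omega)=1/(1+i\tau)\ne0$. Let $Q=\Law(AY,BY)$ and $g(u)=\E[Y^{-2};|Y|>u]$. Apart from a possible atom at the origin, $Q$ has a density bounded by
\[
g(\max(|x|,|y|))\le g(|x|)^{1/2}g(|y|)^{1/2}.
\]
Since $g(u)^{1/2}\le\sum_{l:\,e^{l+1}>u}e^{-l}p_Y(l)^{1/2}$, condition (\ref{eqent}) gives $\int_0^\infty g^{1/2}<\infty$. Let $\nu$ be the probability measure proportional to $\delta_0+g(|x|)^{1/2}dx$. It has bounded support if $Y$ is bounded. If $Y$ is finitely valued, take instead $A=B=1$ and $\nu=\Law(Y)$.

In both cases $Q$ is bounded by a multiple of $\nu\otimes\nu$. So there are $\rho\in(0,1)$ and a random vector $(A',B')$ with
\[
\nu\otimes\nu=\rho Q+(1-\rho)\Law(A',B').
\]
Using copies $Y_1,Y_2$ of $Y$ as coefficients, put
\[
(L_1,L_2)=\begin{cases}(A'X_1,\ B'X_2)&\text{with probability }1-\rho,\\
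(AY_1X_1,\ BY_2X_1)&\text{with probability }\rho.\end{cases}
\]
Let $N$ have distribution $\nu$. Then
\begin{multline*}
\Law(L_1,L_2)=\Law(NX)\otimes\Law(NX)\\
+\rho\bigl[\Law(AY_1X_1,BY_2X_1)-\Law(AY_1X_1,BY_1X_2)\bigr].
\end{multline*}
The bracket has zero marginals. So the forms are independent exactly when it vanishes on $G^2$. After cancelling $m_A(\xi)m_B(\eta)$, this condition reads
\[
m_Y(\xi)m_Y(\eta)m_X(\xi+\eta)=m_X(\xi)m_X(\eta)m_Y(\xi+\eta),\qquad\xi,\eta\in\Gamma .
\]
For $\xi=\eta=0$ we get $m_X(0)=0$ or $m_X(0)=m_Y(0)$. In the second case $\eta=-\xi$ gives $|m_X|=|m_Y|$, and the equation becomes (\ref{eqr}) with $k=3$. It remains to apply Lemma~\ref{lem1}(i) and Theorem~\ref{th2}(a), and to permute the summands at random.
\end{proof}

In particular, every finitely valued $Y$, symmetric or not, is characterized by the independence of two forms in two variables with finitely valued coefficients. Theorem 2.1 of \cite{K2} gives such a characterization of the two-point distribution within the symmetric class.

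\section{Characterization of the summands of independent forms}\label{sec3}

In this section the $X_j$ need not be identically distributed. For constant coefficients, the Darmois--Skitovich theorem \cite{KLR} says that the common summands of independent forms are Gaussian. Chistyakov and G\"otze \cite{CG} extended it to mutually independent random coefficients. For dependent coefficients the answer is as follows.

\begin{thm}\label{th5}
Let $L_1$ and $L_2$ be independent and let every summand be common. Then each $X=X_j$ satisfies
\begin{itemize}
\item[\rm(a)] $\sum_{l\ge0}p_X(l)^{1/2}<\infty$, for arbitrary coefficients;
\item[\rm(b)] $\E\exp(|X|^\delta)<\infty$ for some $\delta>0$, if the coefficients are bounded;
\item[\rm(c)] $\E\exp(\delta|X|)<\infty$ for some $\delta>0$, if the coefficients are finitely valued.
\end{itemize}
Conversely, every distribution satisfying one of these conditions is the distribution of a summand in a pair of independent forms with coefficients of the corresponding kind and with all summands common.
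\end{thm}

For example, a Cauchy summand is possible only with unbounded coefficients, and a summand with tail $\p[|X|>x]=1/\log x$ is never possible. Parts (a) and (b) rest on a comparison of tails, a classical device for independent statistics (see \cite{Z,KLR}). Part (c) needs a regularity lemma.

\begin{lem}\label{lem2}
Let $\ell_1,\dots,\ell_m$, $m\ge2$, be pairwise non-proportional real linear forms on $\R^2$, and let $D$ be an open disc. Let the components of $W:D\to\mathbb C^d$ be real polynomials in finitely many complex $C^\infty$ functions, each depending on only one of $\ell_2,\dots,\ell_m$. Put
\[
S(x)=\operatorname{span}\{W(z):z\in D,\ \ell_1(z)=x\}.
\]
Then every open interval in $\ell_1(D)$ contains an open interval on which $S(x)$ has a basis that is real-analytic in $x$.
\end{lem}

\begin{proof}
Let $\partial_j$ be a non-zero constant vector field with $\partial_j\ell_j=0$. Let $K_1$ be a countable subfield of $\R$ containing the coefficients of the $\ell_j$, the $\partial_j$ and the polynomials. For $j\ge2$ let $\mathcal R_j$ consist of the real and imaginary parts of the given functions of $\ell_j$ and of all their derivatives. Together these sets generate a countable $K_1$-algebra $\mathcal R$, closed under all $\partial_j$.

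Call $z\in D$ \emph{regular} if it is not on the boundary of the zero set of any element of $\mathcal R$. Regular points form a residual set. At a regular point, an element of $\mathcal R$ has either a non-zero value or a zero germ. So the germs at $z$ form an integral domain. Its field of fractions $K$ consists of smooth germs, and its non-zero elements do not vanish at $z$.

We claim that every $h\in K$ with $\partial_1h=0$ is analytic. Write $h=g(\ell_1)$ and $h_\nu=g^{(\nu)}(\ell_1)$. For each $j\ge2$, the germ $h_\nu$ equals $\partial_j^\nu h$ up to a non-zero factor from $K_1$. Let $K_j\subset K$ be the field generated over $K_1$ by $\mathcal R_2,\dots,\mathcal R_j$. The family $(h_\nu)$ is trivially algebraically dependent over $K_m=K$.

Suppose it is dependent over $K_j$, where $j\ge2$. Then it is dependent over a field $F$ generated over $K_{j-1}$ by finitely many elements of $\mathcal R_j$. These elements are annihilated by $\partial_j$, so $F$ is closed under $\partial_j$. Take a relation $P(h_0,\dots,h_\nu)=0$ over $F$ with least $\nu$ and then least degree in $h_\nu$. We have $\partial P/\partial h_\nu\ne0$ in $K$. Applying $\partial_j$ repeatedly, we find that $h_{\nu+1},h_{\nu+2},\dots$ lie in $F(h_0,\dots,h_\nu)$. This field has finite transcendence degree over $K_{j-1}$, so the infinite family $(h_\nu)$ is dependent over $K_{j-1}$.

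By induction there is a relation $P(g,g',\dots,g^{(\nu)})=0$ with constant coefficients, which we take minimal as before. Then $\partial P/\partial g^{(\nu)}$ does not vanish at $z$. One differentiation expresses $g^{(\nu+1)}$ as a rational function of $g,\dots,g^{(\nu)}$ with non-vanishing denominator. Solutions of such a differential equation are analytic, which proves the claim.

Next, consider the span of $W,\partial_1W,\partial_1^2W,\dots$ over the field $K[i]$. It is closed under $\partial_1$. If $e$ is a vector of its reduced echelon basis, then $\partial_1e$ belongs to the span and vanishes in all pivot positions. Hence $\partial_1e=0$, and by the claim $e$ is an analytic function of $x=\ell_1$. Near $z$ these basis vectors lie in $S(x)$, since all $\partial_1^\nu W$ do, and their span contains $W$.

Finally, let $s$ be the maximum of $\dim S(x)$ on the given interval. Choose $z_1,\dots,z_s\in D$ with a common value $x_0$ of $\ell_1$ in that interval and with linearly independent $W(z_1),\dots,W(z_s)$. By Baire's theorem, a common small translation makes all these points regular. The analytic vectors attached to them lie in $S(x)$ and span a space of dimension at least $s$ for $x$ near $x_0$. So $s$ of them form a basis of $S(x)$ near $x_0$.
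\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
\emph{Part} (a). There are $C\ge1$ and events $E_j$ of positive probability, with $E_j$ independent of $X_j$, on which
\[
C^{-1}\le|a_j|,|b_j|\le C,\qquad |L_1-a_jX_j|\le C,\qquad|L_2-b_jX_j|\le C .
\]
On $E_j\cap\{|X_j|\ge2C^2\}$, both $|L_1|$ and $|L_2|$ lie between $|X_j|/(2C)$ and $2C|X_j|$. By independence, for a constant $C'$ and all large $l$,
\[
\p[E_j]\,p_{X_j}(l)\le\p\bigl[\,|\log|L_1|-l|\le C'\bigr]\ \p\bigl[\,|\log|L_2|-l|\le C'\bigr].
\]
Both factors are summable in $l$, so (a) follows from the Cauchy--Schwarz inequality.

\smallskip\noindent\emph{Part} (b). We may assume that $C$ bounds all coefficients. Let $T(x)=\max_j\p[|X_j|>x]$. For $x\ge2C^2$,
\[
\p[E_j]\,\p[|X_j|>x]\le\p\Bigl[|L_1|>\frac x{2C}\Bigr]\p\Bigl[|L_2|>\frac x{2C}\Bigr]\le n^2\,T\Bigl(\frac x{2nC^2}\Bigr)^2 .
\]
Thus $T(Mx)\le MT(x)^2$ for some $M>1$ and all large $x$. Take a large $x_0$ with $MT(x_0)\le e^{-1}$. By induction $MT(M^kx_0)\le\exp(-2^k)$, and (b) follows.

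\smallskip\noindent\emph{Part} (c). By (b), all summands have $C^\infty$ characteristic functions. It is enough to treat $X_1$. Let $(a,b)$ take $d$ values, with probabilities $\pi_1,\dots,\pi_d>0$, and let $a_1b_1\ne0$ for the first value. Choose pairwise non-proportional forms $\ell_1=s$, $\ell_2=t$, $\ell_3,\dots,\ell_m$ such that every possible value of each $a_js+b_jt$ is a multiple of one of them. Let $\ell_m$ be the first value of $a_1s+b_1t$.

For the $k$-th value of $(a,b)$, collecting terms gives $sL_1+tL_2=\sum_{j=1}^m\ell_jZ_{kj}$ with independent $Z_{k1},\dots,Z_{km}$. Let $f_{kj}$ be their characteristic functions. Independence of the forms means that
\begin{equation}\label{eqweb}
\sum_{k=0}^d\pi_k\prod_{j=1}^mf_{kj}(\ell_j)=0 ,
\end{equation}
where $\pi_0=-1$, $f_{01}$ and $f_{02}$ are the characteristic functions of $L_1$ and $L_2$, and $f_{0j}=1$ for $j\ge3$.

We shall replace the functions $f_{kj}$ with $j<m$ by analytic ones, leaving the $f_{km}$ unchanged. Let $\Lambda$ be the line $\ell_m=0$. Fix $\epsilon>0$ such that any product of $m-1$ numbers within $\epsilon$ of $1$ has positive real part. At each stage we have a disc $D$ centred on $\Lambda$ on which (\ref{eqweb}) holds with smooth functions satisfying $|f_{kj}(\ell_j)-1|<\epsilon$. Initially $D$ is a small disc about the origin.

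At stage $j=1,\dots,m-1$, apply Lemma~\ref{lem2} with $\ell_j$ in the role of $\ell_1$, with the interval $\ell_j(D\cap\Lambda)$, and with
\[
W=\Bigl(\pi_k\prod_{l\ne j}f_{kl}(\ell_l)\Bigr)_{k=0}^d .
\]
We get a point $x_0$ of this interval near which $S(x)$ has an analytic basis. Equation (\ref{eqweb}) says precisely that the vector $F(x)=(f_{kj}(x))_k$ annihilates $S(x)$. By Cramer's rule, there is an analytic vector $\widetilde F(x)$ near $x_0$ that annihilates $S(x)$ and satisfies $\widetilde F(x_0)=F(x_0)$. Replace $F$ by $\widetilde F$, and replace $D$ by a small disc inside it, centred at the point of $\Lambda$ where $\ell_j=x_0$. All the stated conditions are preserved.

After the last stage, restrict (\ref{eqweb}) to a line through the centre of $D$ other than $\Lambda$, with parameter $u=\ell_m$. Near $u=0$ we obtain
\begin{equation}\label{eqan}
\sum_{k=1}^d\alpha_k(u)f_{km}(u)=\beta(u),
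\end{equation}
where $\alpha_k,\beta$ are analytic and $c=\min_k\operatorname{Re}\alpha_k(0)>0$.

Choose $C$ with $|\alpha_k^{(l)}(0)|,|\beta^{(l)}(0)|\le l!\,C^l$ for $l\ge1$. For even $N$ let $\mu_N=\max_k(\E Z_{km}^N)^{1/N}$. Differentiate (\ref{eqan}) $N$ times at $0$. The terms in which no derivative falls on $\alpha_k$ add up to $i^N\sum_k\alpha_k(0)\E Z_{km}^N$, whose modulus is at least $c\mu_N^N$. Since $|f_{km}^{(N-l)}(0)|\le\mu_N^{N-l}$, Leibniz's formula gives
\[
c\mu_N^N\le(CN)^N+d\sum_{l=1}^N(CN)^l\mu_N^{N-l}.
\]
If $\mu_N>0$, then $c\le(d+1)\sum_{l\ge1}(CN/\mu_N)^l$. Hence $\mu_N=O(N)$, and $Z_{1m}$ has an exponential moment. As $Z_{1m}$ is the sum of $X_1$ and a variable independent of it, Fubini's theorem gives the same for $X_1$.

\smallskip\noindent\emph{Converse of} (a). Let $X$ satisfy (a), and let $V$ be uniform on $(0,1)$ and independent of $X$. Then $Y=X+V$ satisfies (a) and has a bounded density, so it satisfies (\ref{eqent}). Theorem~\ref{th4} gives independent forms in two copies of $Y$, both common. Write each copy as a sum of a copy of $X$ and a copy of $V$.

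\smallskip\noindent\emph{Converses of} (b) \emph{and} (c). Suppose we have independent forms in copies of a variable $Z$, all common, and that the density $q$ of $Z$ satisfies
\[
q(x-y)\le q(x)w(y),\qquad \E w(X)<C,\quad 1<C<\infty .
\]
If $Z'$ is a copy of $Z$ independent of $X$, then the density of $X+Z'$ is at most $Cq$. Therefore
\[
Z\eqd\varepsilon(X+Z')+(1-\varepsilon)Z''
\]
for a suitable independent $Z''$ and an independent Bernoulli variable $\varepsilon$ with mean $1/C$. Substitute this for one summand, and include $\varepsilon$ in the coefficients. We get independent forms with $X$ among the summands and with all summands common. It remains to find $Z$.

For (b) we may assume $\delta\le1$. Let $V$ have the gamma distribution with shape $1/\delta$, and let $B$ be an independent beta variable with both parameters equal to $1/(2\delta)$. Then $BV$ and $(1-B)V$ are independent. With independent fair signs $\sigma_0,\sigma_1,\sigma_2$, put $Z=\sigma_0V^{1/\delta}$. The forms $\sigma_1B^{1/\delta}Z$ and $\sigma_2(1-B)^{1/\delta}Z$ are independent and have bounded coefficients. Here $q(x)$ is proportional to $\exp(-|x|^\delta)$, so we can take $w(y)=\exp(|y|^\delta)$.

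For (c) let $q(x)$ be proportional to $1/\cosh(\delta x)$, and let $w(y)=e^{\delta|y|}$. We use the forms of \cite{K1},
\[
\tfrac12(Z_1+Z_2)+\varepsilon'Z_3\quad\text{and}\quad\tfrac12(Z_1-Z_2)+(1-\varepsilon')Z_3,
\]
with a fair Bernoulli variable $\varepsilon'$. They are independent, because the characteristic function $f(t)=1/\cosh(\pi t/(2\delta))$ satisfies
\[
f\Bigl(\frac{s+t}2\Bigr)f\Bigl(\frac{s-t}2\Bigr)\frac{f(s)+f(t)}2=f(s)f(t).
\]
A random permutation makes all three summands common.
\end{proof}

\section{Characterization with finitely valued coefficients}\label{sec4}

We return to identically distributed summands. In the two situations below, verifying independence for one distribution already proves a characterization, with no moment assumption.

\begin{thm}\label{th6}
Let the coefficients be finitely valued and let at least one summand be common. Suppose that $L_1$ and $L_2$ are independent when $X\eqd Y$.
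\begin{itemize}
\item[\rm(a)] If $Y$ is symmetric, then for symmetric $X$ the forms are independent if and only if $X\eqd cY$ for some $c$.
\item[\rm(b)] If the coefficients are non-negative, then independence characterizes $Y$ among all distributions.
\end{itemize}
\end{thm}

\begin{proof}
After a random permutation, all summands are common. By Theorem~\ref{th5}(c), every $X$ for which the forms are independent has an exponential moment, and so its distribution is determined by its moments. For $0<k<N$ expand the equality $\E L_1^kL_2^{N-k}=\E L_1^k\,\E L_2^{N-k}$. It expresses
\[
\Bigl(\sum_j\E a_j^kb_j^{N-k}\Bigr)\E X^N
\]
as a fixed polynomial in the moments of $X$ of orders less than $N$.

In case (a), take $k=2$ and even $N\ge4$. The factor in brackets is positive and the odd moments vanish, so $\Law(X)$ is determined by $\E X^2$. Since every $cY$ is a solution and $\E Y^2>0$, there are no others.

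In case (b), take $k=1$ and $N\ge2$. The factor is again positive, so $\Law(X)$ is determined by $\E X$. As $X=0$ is a solution, we must have $\E Y\ne0$. The solutions $cY$ therefore exhaust all values of the mean.
\end{proof}

This theorem contains the uniqueness assertions for the two-point distribution \cite[Theorem 2.1]{K2}, the hyperbolic secant distribution \cite[Theorem 3.2]{K1} and the exponential distribution \cite[Theorem 2.1]{KV}. We have not determined the full list of distributions that can be characterized with finitely valued coefficients. By Theorem~\ref{th4}, it includes every finitely valued $Y$.

\begin{thebibliography}{99}
\bibitem{CG} G.P. Chistyakov and F. G\"otze (2007). Independence of linear forms with random coefficients. \emph{Probab. Theory Related Fields} 137, 1--24.

\bibitem{F} G. Feldman (2025). Characterization of probability distributions on locally compact Abelian groups by the property of identical distribution of linear forms with random coefficients. arXiv:2510.02633.

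\bibitem{JK} P. Jaming and M.N. Kolountzakis (2003). Reconstruction of functions from their triple correlations. \emph{New York J. Math.} 9, 149--164.

\bibitem{KLR} A.M. Kagan, Yu.V. Linnik and C.R. Rao (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley, New York.

\bibitem{K1} L.B. Klebanov (2019). Linear statistics with random coefficients and characterization of hyperbolic secant distribution. arXiv:1905.09910.

\bibitem{K2} L.B. Klebanov (2019). Characterizations of two-points and other related distributions. arXiv:1908.01865.

\bibitem{KV} L.B. Klebanov and Z.E. Vol'kovich (2019). Some more results on characterization of the exponential distribution. arXiv:1911.11193.

\bibitem{Z} A.A. Zinger (1958). Independence of quasi-polynomial statistics and analytical properties of distributions. \emph{Teor. Veroyatnost. i Primenen.} 3, 265--284.

\bibitem{ZK} A.A. Zinger and A.M. Kagan (1977). A note on the problem of reconstructing the type of a distribution. \emph{Theory Probab. Appl.} 21, 389--392.

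\bibitem{ZKM} A.A. Zinger, L.B. Klebanov and J.A. Melamed (1984). Characterization of probability laws by the property of identically distributed linear forms with random coefficients. \emph{Zap. Nauchn. Sem. LOMI} 136, 58--73.

\bibitem{ZL} A.A. Zinger and Yu.V. Linnik (1970). Nonlinear statistics and random linear forms. \emph{Trudy Mat. Inst. Steklov.} 111, 23--39.
\end{thebibliography}

\end{document}
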